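# The Cost of the Distance Bound: Optimal Sketch Exponents for Subgraph Encoding on Bounded-Degree Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Subgraph encoders for link prediction label the $h$-hop enclosing subgraph of a node pair with distances truncated at a bound $D_T$, apply $L$ message-passing layers, and pool. We determine how much each node must store if the pooled output is to be recovered, up to a constant additive error, from the sketches of the two target nodes alone. We consider unattributed graphs with $n$ nodes and maximum degree $\Delta$, fixed $h,D_T,L$, and worst-case networks with node scores in $[0,1]$. For mean pooling, the optimal exponent of $\Delta$ is
$$\kappa=\min\{L+\max(D_T-h-1,0),\ h+1\}.$$
Sketches of $O(\Delta^\kappa(\log n+\log^2\Delta))$ bits suffice. If $\kappa\ge1$, $\Delta$ is large and $n\ge\Delta^{2h+2}$, then $\Omega(\Delta^\kappa\log n)$ bits are necessary. In the same setting we determine the exponent for bicentric sphere labeling and pooling at every depth $L\ge1$. For exact label histograms of all node pairs, matrix multiplication time suffices when $D_T\le h+2$, whereas every $D_T\ge h+3$ is as hard as detecting a 4-clique.

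## Introduction

Link prediction asks which pairs of nodes in a network are likely to be connected. A successful family of methods extracts the subgraph enclosing each candidate pair, labels its nodes by their distances to the pair, and encodes it with a graph neural network (GNN) (Zhang and Chen 2018; Li et al. 2020; Zhang et al. 2021). These methods are expensive because the work is repeated for every pair.

Recently, Fang et al. (2026) placed the usual labelings on one scale by truncating distances at a bound $D_T$. On $h$-hop subgraphs, $D_T=1$ gives 0-1 labeling, and $D_T=3h+2$ gives the distances used by double-radius node labeling (DRNL) and distance encoding. They observe that additional GNN layers can compensate for a small bound. Their architecture, BS-SubGNN, uses $D_T=h+1$, because these labels follow from one breadth-first search per node. For this same bound, Chamberlain et al. (2023) estimate label counts from short sketches stored at the nodes.

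These results leave the limits of the approach open. The case for $D_T=h+1$ compares particular algorithms, so it does not exclude an equally cheap treatment of larger bounds. The existing sketches estimate label counts, and they do not simulate message passing on the subgraph.

We address both issues with upper and lower bounds. Throughout, $h,D_T,L$ and the error are constants, graphs are unattributed with maximum degree $\Delta$, and sketch sizes are worst-case over graphs and networks. The sketch lower bounds assume that $\Delta$ is large and $n\ge\Delta^{2h+2}$.

Our contributions are as follows. First, we find the optimal exponent of $\Delta$ in the sketch size of mean-pooled encoders (Theorem 1). Raising $D_T$ up to $h+1$ is free. Each further unit of $D_T$, and each GNN layer, costs one factor of $\Delta$, until the sketch is as large as the entire $(h+1)$-hop neighborhood. The upper bound rests on a sampler that returns the exact embedding of a uniformly random node of the enclosing subgraph without constructing that subgraph (Theorem 2).

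Second, we find the exponent for the labeling and pooling of BS-SubGNN (Theorem 3). When $1\le L<h$, pooling over the one-hop spheres has a larger exponent than pooling over the whole subgraph.

Finally, we show that for exact label histograms of all pairs, the bound $h+1$ can be raised to $h+2$ within matrix multiplication time. Any further increase makes the problem 4-clique-hard (Theorem 4).

## Preliminaries

A graph $\mathcal G=(\mathcal V,\mathcal E)$ is simple, undirected and unattributed, with $n$ nodes and maximum degree at most $\Delta\ge2$. We write $\mathrm{Dist}$ for distance in $\mathcal G$, $\Gamma(u)$ for the set of neighbors of $u$, and $B_t(u)=\{x:\mathrm{Dist}(u,x)\le t\}$. Let $E_t(u)$ be the set of edges with an endpoint in $B_{t-1}(u)$, with $E_0(u)=\emptyset$. Both $|B_t(u)|$ and $|E_t(u)|$ are at most
$$b_t:=1+\Delta+\dots+\Delta^t\le2\Delta^t .$$
Logarithms are binary. Implicit constants may depend on $h,D_T,L$ and the error $\epsilon$, unless stated otherwise.

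**Definition 1 (Enclosing subgraph and bounding distance labeling; Fang et al. 2026).** For $h\ge1$ and distinct nodes $u,v$, the enclosing subgraph $\mathcal G_{uv}$ is the subgraph induced by $\mathcal V_{uv}=B_h(u)\cup B_h(v)$. Let $\mathrm{Dist}_{uv}$ denote distance inside it. For $D_T\ge1$, the label of $x\in\mathcal V_{uv}$ is
$$l(x)=\big(\min\{\mathrm{Dist}_{uv}(u,x),D_T\},\ \min\{\mathrm{Dist}_{uv}(v,x),D_T\}\big).$$

Our lower bounds use only non-adjacent pairs, so they also hold under the convention that the target edge is deleted.

**Definition 2 (Mean-pooled encoder).** Put $c^0(x)=l(x)$. Let $c^{t+1}(x)$ consist of $c^t(x)$ and the multiset of values $c^t(y)$ over the neighbors $y$ of $x$ in $\mathcal G_{uv}$. We call $c^L(x)$ the *color* of $x$. A mean-pooled encoder of depth $L\ge0$ is given by a *score* function $\phi$ with values in $[0,1]$, and it outputs
$$g(u,v)=\frac1{|\mathcal V_{uv}|}\sum_{x\in\mathcal V_{uv}}\phi(c^L(x)).$$

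The node outputs of $L$-layer 1-WL-GNNs are precisely the functions of $c^L$ (Xu et al. 2019). For $L=0$, the outputs $g$ include the entries of the normalized label histogram.

**Definition 3 (Sketch).** An $\epsilon$-sketch of size $s$ for $g$ consists of a decoder $\mathrm{Dec}$ and, for every graph $\mathcal G$ with the given $n$ and $\Delta$, a map $\sigma:\mathcal V\to\{0,1\}^s$ such that
$$|\mathrm{Dec}(\sigma(u),\sigma(v))-g(u,v)|\le\epsilon\qquad\text{for all }u\ne v .$$
The map $\sigma$ may depend arbitrarily on $\mathcal G$. The decoder may not depend on $\mathcal G$.

This covers every method that precomputes finite-precision node embeddings and scores a pair from its two embeddings. The error $\epsilon=1/2$ is achieved trivially by a constant decoder.

We use two standard tools.

- *Hoeffding's inequality* (Hoeffding 1963). The mean of $k$ independent $[0,1]$-valued variables deviates from its expectation by at least $t$ with probability at most $2e^{-2kt^2}$.
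- *The Lovász local lemma* (see Alon and Spencer 2016). Consider finitely many events determined by independent variables. Suppose each has probability at most $p$ and shares variables with at most $d$ others. If $ep(d+1)\le1$, then some outcome avoids all of them.

## Sketch Size of Bounding Distance Node Labeling

In this section we determine the joint cost of the distance bound and the depth. Put
$$j=\max(D_T-h-1,0),\qquad \kappa=\min\{L+j,\ h+1\}.$$

**Theorem 1.** *Fix $h\ge1$, $D_T\ge1$, $L\ge0$ and $0<\epsilon<1/2$.*

1. *Every mean-pooled encoder has an $\epsilon$-sketch of size $O(\Delta^\kappa(\log n+\log^2\Delta))$. If $\kappa=h+1$, size $O(\Delta^{\kappa}\log n)$ suffices.*
2. *If $\kappa\ge1$, $\Delta\ge\Delta_0(h,\epsilon)$ and $n\ge\Delta^{2h+2}$, then for some mean-pooled encoder every $\epsilon$-sketch has size $\Omega(\Delta^\kappa\log n)$.*

In the range of part 2, the bounds agree up to a constant if $\kappa=h+1$ or $\log n\ge\log^2\Delta$. Otherwise they differ by a factor $O(\log\Delta)$.

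Thus $h+1$ is the largest distance bound whose label histogram has polylogarithmic sketches. The cost reaches its maximum at $D_T=2h+2$, well before the value $3h+2$ of DRNL.

### Locality of Colors

Write $d_u(y)=\min\{\mathrm{Dist}(u,y),h+1\}$. This quantity does not depend on the other target.

**Lemma 1.** *For $x\in\mathcal V_{uv}$, the color $c^L(x)$ is determined by $x$, the edge set $E_{L+j}(x)$, and the values of $d_u$ and $d_v$ on $B_{L+j}(x)$.*

*Proof.* A node $y$ lies in $\mathcal V_{uv}$ exactly when $\min\{d_u(y),d_v(y)\}\le h$. The data therefore determine all walks of length at most $L+j$ from $x$ in $\mathcal G_{uv}$. It remains to recover the label of each node $y$ within $L$ steps of $x$ in $\mathcal G_{uv}$. We treat the first coordinate; the second is symmetric.

If $d_u(y)\le h$, a shortest path from $u$ to $y$ stays in $B_h(u)$, so $\mathrm{Dist}_{uv}(u,y)=d_u(y)$.

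Otherwise, the first node of $B_h(u)$ on any path from $y$ to $u$ is at distance exactly $h$ from $u$. Hence $\mathrm{Dist}_{uv}(u,y)=h+t$, where $t\ge1$ is the distance in $\mathcal G_{uv}$ from $y$ to $B_h(u)$. If $t\le j$, the known walks reveal $t$. If $t>j$, then $h+t\ge D_T$, and the coordinate equals $D_T$. ∎

### Sampling a Node Together with Its Neighborhood

MinHash (Broder 1997; Cohen 1997) lets two nodes agree on a uniformly random element of the union of their balls. To apply Lemma 1, we also need the distances from *both* targets to every node near that element. The difficulty is that the element may lie outside $B_h(u)$, and $u$ does not know $v$ in advance. We resolve it by letting each node inherit the smallest rank within distance $\kappa$.

**Theorem 2.** *Suppose $\kappa\le h$. In expected time $O(h(n+|\mathcal E|)\Delta^\kappa)$, a randomized algorithm gives each node a record of expected length $O(\Delta^\kappa)$ words with the following property. For every pair $u\ne v$, the two records determine a uniformly distributed node $x^*\in\mathcal V_{uv}$ and its exact color $c^L(x^*)$. The implicit constants are absolute, and the records do not depend on $\phi$.*

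*Proof.* Here $\kappa=L+j$. Give the nodes independent uniform ranks $r(x)\in[0,1)$. Only their order matters in this proof, so an implementation can use a random permutation. Define
$$\tau_t(u)=\min_{x\in B_t(u)}r(x),\qquad S_t(u)=\{y\in B_t(u):\tau_\kappa(y)\le\tau_t(u)\}.$$
Let $x_u$ be the node of least rank in $B_h(u)$. The record of $u$ contains

- the node $x_u$ and its rank;
- the edge set $E_\kappa(x_u)$;
- the pairs $(y,\mathrm{Dist}(u,y))$ for $y\in S_h(u)$.

*Correctness.* Let $x^*$ be whichever of $x_u,x_v$ has smaller rank. It has the least rank in $\mathcal V_{uv}$, so it is uniform on that set. One of the two records contains $E_\kappa(x^*)$. Every $y\in B_\kappa(x^*)$ satisfies
$$\tau_\kappa(y)\le r(x^*)=\min\{\tau_h(u),\tau_h(v)\}.$$
Such a node therefore belongs to $S_h(u)$ if and only if it belongs to $B_h(u)$. So $d_u(y)$ is the recorded distance if $y$ is listed, and is $h+1$ otherwise. The same holds for $v$, and Lemma 1 gives $c^L(x^*)$.

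*Length.* We have $\tau_\kappa(y)\le\tau_t(u)$ exactly when the node of least rank in $B_\kappa(y)\cup B_t(u)$ lies in $B_\kappa(y)$. Thus, for every $t$,
$$\mathbb E|S_t(u)|=\sum_{y\in B_t(u)}\frac{|B_\kappa(y)|}{|B_\kappa(y)\cup B_t(u)|}\le b_\kappa. \tag{1}$$
Also $|E_\kappa(x_u)|\le b_\kappa$.

*Time.* All values $\tau_t$ with $t\le h$, and their minimizers, are found by $h$ rounds of minimum aggregation. We have $S_0(u)=\{u\}$.

Let $y\in S_t(u)\setminus\{u\}$, and let $w$ follow $u$ on a shortest path to $y$. Then $y\in B_{t-1}(w)\subseteq B_t(u)$, so $\tau_\kappa(y)\le\tau_t(u)\le\tau_{t-1}(w)$. Hence $y\in S_{t-1}(w)$.

To compute $S_t(u)$ with its distances, we therefore merge the lists $S_{t-1}(w)$ for $w\in\Gamma(u)$, add one to each distance, and insert $(u,0)$. We keep the least distance for each node, and discard the nodes with $\tau_\kappa(y)>\tau_t(u)$. By (1), each round takes expected time $O((n+|\mathcal E|)b_\kappa)$. Finally, a breadth-first search finds each $E_\kappa(x_u)$ in time $O(b_\kappa)$. ∎

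In particular, $\phi(c^L(x^*))$ is an unbiased estimate of $g(u,v)$ for every $\phi$.

### Sufficiency of the Exponent $\kappa$

Repeating the sampler $O(\log n)$ times with full node names would cost $O(\Delta^\kappa\log^2n)$ bits. We reduce this by treating distant pairs separately, so that the sampler needs only short local names and few repetitions.

*Proof of Theorem 1, part 1.* If $\kappa=h+1$, each node $u$ stores its name and $E_{h+1}(u)$. Two such sketches determine $\mathcal G_{uv}$.

Now assume $\kappa\le h$. Put $\delta=\epsilon/4$ and
$$I_{uv}=\mathcal V_{uv}\cap B_{h+\kappa}(u)\cap B_{h+\kappa}(v).$$
Call the pair *active* if $|I_{uv}|\ge\delta|\mathcal V_{uv}|$. The sketch has three parts.

*Part A: an estimate for inactive pairs.* Let $\alpha(u)$ be the mean score on the graph induced by $B_h(u)$ with labels $(\min\{\mathrm{Dist}(u,\cdot),D_T\},D_T)$. Define $\beta(u)$ in the same way with the two label coordinates exchanged. Put
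$$g^0(u,v)=\frac{|B_h(u)|\,\alpha(u)+|B_h(v)|\,\beta(v)}{|B_h(u)|+|B_h(v)|}.$$
Suppose $x\in B_h(u)\setminus I_{uv}$. Every node within $L$ steps of $x$ is at distance more than $h+j$ from $v$. It thus lies outside $B_h(v)$, and if it is in $\mathcal V_{uv}$ then its second label coordinate is $D_T$. So $x$ has the same score in $g(u,v)$ as in $\alpha(u)$. The symmetric statement holds on $B_h(v)\setminus I_{uv}$.

Let $m=|\mathcal V_{uv}|$ and $i=|I_{uv}|$, and let $A$ be the total score outside $I_{uv}$. Since $B_h(u)\cap B_h(v)\subseteq I_{uv}$,
$$\frac Am\le g(u,v)\le\frac{A+i}m,\qquad \frac{A}{m+i}\le g^0(u,v)\le\frac{A+2i}m .$$
As $A\le m$, an inactive pair has $|g-g^0|\le2\delta=\epsilon/2$. Node $u$ stores $|B_h(u)|$, together with $\alpha(u)$ and $\beta(u)$ rounded to within $\epsilon/2$. These $O(\log\Delta)$ bits give error at most $\epsilon$ on all inactive pairs.

*Part B: a test that accepts all active pairs and rejects all pairs at distance more than $3h$.* With random ranks as before, put
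$$T(u)=\{x\in B_{h+\kappa}(u):r(x)\le\tau_h(u)\}.$$
Each node belongs to $T(u)$ with probability at most $1/|B_h(u)|$. Hence $\mathbb E|T(u)|\le|B_{h+\kappa}(u)|/|B_h(u)|\le b_\kappa$.

Independently choose a uniformly random map $\eta:\mathcal V\to\{1,\dots,M\}$, where $M=\lceil4b_\kappa/\delta\rceil$. Node $u$ stores $\eta(x_u)$ and the $M$-bit indicator vector of $\eta(T(u))$. A trial *passes* for $(u,v)$ if $\eta(x_u)\in\eta(T(v))$ or $\eta(x_v)\in\eta(T(u))$.

If $x^*\in I_{uv}$, then $x^*\in T(u)\cap T(v)$ and the trial passes. So an active pair passes with probability at least $\delta$. If $\mathrm{Dist}(u,v)>3h$, then $x_u\notin T(v)$ and $x_v\notin T(u)$. Such a pair passes with probability at most $2b_\kappa/M\le\delta/2$.

Take $O(\log n)$ independent trials, and accept when at least a $3\delta/4$ fraction pass. By Hoeffding's inequality and a union bound over pairs, some outcome gives a correct test. Fix that outcome. This part uses $O(\Delta^\kappa\log n)$ bits.

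*Part C: an estimate for all pairs at distance at most $3h$.* By greedy coloring, give each node one of $b_{7h}$ short names so that distinct nodes within distance $7h$ have different names. The record of $u$ in Theorem 2 mentions only nodes of $B_{2h}(u)$. Short names are therefore unambiguous across the records of any pair at distance at most $3h$.

Modify the record in three ways. Use short names. Replace the rank by $\lfloor R\,r(x_u)\rfloor$, where $R=\lceil4b_h^2/\epsilon\rceil$. Replace the whole record by a failure symbol if $|S_h(u)|>8b_\kappa/\epsilon$. The record now has $O(\Delta^\kappa\log\Delta)$ bits.

The decoder returns $0$ if either record has failed, or if $x_u\neq x_v$ and their rounded ranks coincide. Otherwise it returns $\phi(c^L(x^*))$. By (1) and Markov's inequality, the first exception has probability at most $\epsilon/4$. The second has probability at most $b_h^2/R\le\epsilon/4$. The expected output is therefore within $\epsilon/2$ of $g(u,v)$.

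Average $k$ independent repetitions. For each ordered pair at distance at most $3h$, the event that the error exceeds $\epsilon$ has probability at most $2e^{-k\epsilon^2/2}$. This event depends only on ranks in $B_{5h}(u)$, so it shares variables with at most $b_{10h}b_{3h}$ other such events. For a suitable $k=O(\log\Delta)$, the local lemma gives an outcome in which none occurs. Fix it. This part uses $O(\Delta^\kappa\log^2\Delta)$ bits.

The final decoder runs the test of Part B. An accepted pair is at distance at most $3h$ and is answered by Part C. A rejected pair is inactive and is answered by Part A. ∎

### Necessity of the Exponent $\kappa$

From now on, let $q=\lfloor\Delta/(h+2)\rfloor$ and $[q]=\{1,\dots,q\}$, and assume $q\ge2$. The next lemma is the usual counting argument for labeling schemes, in the form we need.

**Lemma 2.** *Let $1\le K\le q^{h+1}$ and $n\ge\Delta^{2h+2}$, and let $g(u,v)$ be a function of $\mathcal G_{uv}$ and its two targets. Suppose that for every simple $K$-regular bipartite graph $H$ there is a graph $\mathcal G_H$ with these properties:*

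- *it contains the nodes of $H$, has at most $2q^h|V(H)|$ nodes, and has maximum degree at most $\Delta$;*
- *for each left node $u$ and right node $v$ of $H$, we have $g(u,v)>2\epsilon$ if $uv$ is an edge of $H$, and $g(u,v)=0$ otherwise.*

*Then every $\epsilon$-sketch for $g$ has size at least $K\log n/(4h+4)$.*

*Proof.* Let $t=\lfloor n/(4q^hK)\rfloor$. Since $q\le\Delta/3$, we have $q^hK\le\Delta^{2h+1}/27$. Hence
$$t\ge\lfloor6n^{1/(2h+2)}\rfloor\ge e\,n^{1/(2h+2)}.$$
Take $K$ blocks of $t$ nodes on each side. Between each left block and each right block, place an arbitrary perfect matching. This gives $(t!)^{K^2}$ distinct $K$-regular graphs $H$.

Pad each $\mathcal G_H$ to $n$ nodes with isolated nodes. The decoded value of $(u,v)$ exceeds $\epsilon$ exactly when $uv$ is an edge of $H$. So the sketches of the $2Kt$ nodes of $H$ determine $H$, and
$$2Kts\ge K^2\log(t!)\ge K^2t\log(t/e).$$
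The claim follows. ∎

Because the output is a mean, each edge of $H$ must change the scores of most nodes of its enclosing subgraph. We achieve this by placing a graph of small diameter on the outermost sphere.

*Proof of Theorem 1, part 2.*

*Construction.* A *gadget* is a complete $q$-ary tree of depth $h$ with additional edges between leaves. Leaves are addressed by words in $[q]^h$, read from the root. Two leaves are joined when their words differ in exactly one coordinate. A gadget has at most $2q^h$ nodes, and at least a fraction $1-1/q$ of them are leaves.

Let $K=q^\kappa$, and let $H$ be $K$-regular and bipartite. Make each node $w$ of $H$ the root of its own gadget. Assign to each edge $f$ at $w$ a word $\pi_w(f)\in[q]^{\kappa-1}$, using each word exactly $q$ times.

For each edge $f=uv$ of $H$ and each prefix $a\in[q]^{h-\kappa+1}$, add a *bridge* from the leaf $(a,\pi_u(f))$ of the gadget of $u$ to the leaf $(a,\pi_v(f))$ of the gadget of $v$. The gadgets and bridges form $\mathcal G_H$. A leaf has degree $1+h(q-1)+q\le\Delta$, and every other node has degree at most $q+1$.

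Bridges meet gadgets only at depth $h$, so $B_h(w)$ is exactly the gadget of $w$. For a left node $u$ and a right node $v$, there are two possibilities.

- If $uv$ is not an edge of $H$, then $\mathcal G_{uv}$ is the disjoint union of two gadgets.
- If $uv$ is an edge of $H$, then $\mathcal G_{uv}$ also contains the bridges of that edge, which form a matching. Call their endpoints *bridged*. Every leaf of either gadget reaches a bridged leaf along at most $\kappa-1$ leaf edges, by correcting its last $\kappa-1$ coordinates.

We now choose a score that is $0$ everywhere in the first situation and $1$ on every leaf in the second.

*Case $j=0$.* Here $L\ge\kappa\ge1$. Mark a node if its degree in $\mathcal G_{uv}$ is $2+h(q-1)$. Bridged leaves have this degree. All other nodes have smaller degree: other leaves have degree $1+h(q-1)$, roots have degree $q$, and the remaining nodes, which exist only if $h\ge2$, have degree $q+1<2q$.

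Give score $1$ to the nodes within $L-1$ steps of a marked node, and score $0$ to the rest. One layer computes degrees and $L-1$ layers spread the mark, so this is a function of $c^L$. Since $\kappa-1\le L-1$, it has the required property.

*Case $j\ge1$.* Mark a node if both coordinates of its label are below $D_T=h+1+j$. If the two gadgets are not joined, no node is marked. If they are joined, consider a leaf within $j-1$ leaf edges of a bridged leaf. It is at distance $h$ from its own root and at most $h+j$ from the other root, so it is marked. Every leaf is thus within $\max(\kappa-j,0)\le L$ steps of a marked node.

Give score $1$ to the nodes within $L$ steps of a marked node, and score $0$ to the rest. This is a function of $c^L$ with the required property.

In both cases, $g(u,v)\ge1-1/q$ on edges of $H$ and $g(u,v)=0$ on non-edges. For large $\Delta$ we have $1-1/q>2\epsilon$. Lemma 2 with $K=q^\kappa$ completes the proof. ∎

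**Remark 1 (DRNL).** In SEAL (Zhang and Chen 2018), the distance to one target is computed with the other target removed. The construction with $\kappa=h+1$ still applies, because every leaf of two joined gadgets reaches each root without passing through the other. Under the assumptions of Theorem 1, part 2, estimating just the fraction of nodes that DRNL marks as unreachable therefore needs $\Omega(\Delta^{h+1}\log n)$ bits.

**Remark 2 (Randomized sketches).** Suppose a randomized sketch of size $s$, possibly with shared coins, is $\epsilon$-accurate on each pair with probability at least $2/3$. The median of $O(\log n)$ copies is accurate on all pairs with probability at least $1/2$. Some fixing of the coins then works for half of the graphs counted in Lemma 2. The same count gives $s=\Omega(\Delta^\kappa)$ for the encoder above.

## Sketch Size of BS-SubGNN

BS-SubGNN coarsens the labels with $D_T=h+1$ into spheres, and it pools only over the three spheres adjacent to the targets. Each coordinate of its pooled output is a sum, over one such sphere, of a function of the node embedding. We normalize these sums as follows.

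**Definition 4 (Bicentric sphere encoder).** Give each $x\in\mathcal V_{uv}$ the sphere label
$$\big(\min\{d_u(x),d_v(x)\},\ \operatorname{sgn}(d_u(x)-d_v(x))\big),$$
and define $c^L$ from these labels as in Definition 2. Let $P_{uv}=(\Gamma(u)\cup\Gamma(v))\setminus\{u,v\}$. A bicentric sphere encoder outputs the mean of $\phi(c^L(x))\in[0,1]$ over $x\in P_{uv}$, or $0$ if $P_{uv}$ is empty.

**Theorem 3.** *Fix $h,L\ge1$ and $0<\epsilon<1/2$, and let*
$$\lambda=\begin{cases}L+1,&L<h,\\ h,&L=h,\\ h+1,&L>h.\end{cases}$$

1. *Every bicentric sphere encoder has an $\epsilon$-sketch of size $O(\Delta^\lambda\log n)$ if $L\ne h$, and of size $O(\Delta^\lambda\log n\log\Delta)$ if $L=h$.*
2. *If $\Delta\ge\Delta_0(h,\epsilon)$ and $n\ge\Delta^{2h+2}$, then for some bicentric sphere encoder every $\epsilon$-sketch has size $\Omega(\Delta^\lambda\log n)$.*

*Proof of part 1.* If $L>h$, each node $u$ stores its name and $E_{h+1}(u)$, as before.

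If $L<h$, it stores its name and $E_{L+1}(u)$. The two sketches contain $E_L(x)$ for every $x\in P_{uv}$. Every node within $L$ steps of $P_{uv}$ is within distance $L+1\le h$ of a target. The sketches give its distance to the nearer target and tell whether the other target is equally near. They therefore determine its sphere label, and hence the exact output.

Now let $L=h$. For a given ordered pair, define $f(x)=w(x)\phi(c^L(x))$. The weight $w$ is $0$ on the targets, $1/2$ on common neighbors, and $1$ elsewhere. The unnormalized output equals
$$\sum_{x\in\Gamma(u)}f(x)+\sum_{x\in\Gamma(v)}f(x).$$
Fix a non-isolated node $u$. As its partner and the order of the pair vary, at most $2b_{2h+1}$ different functions $f$ arise on $\Gamma(u)$. Indeed, for each order, all partners at distance more than $2h+1$ give the same function. By Hoeffding's inequality and a union bound, some multiset $X_u$ of $O(\log\Delta)$ neighbors of $u$ estimates the means of all these functions to within $\epsilon/4$.

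Node $u$ stores $B_h(u)$ with distances, the multiset $X_u$, and $E_h(x)$ for each $x\in X_u$. The decoder then knows $d_u$, $d_v$ and $P_{uv}$. By Lemma 1 with $D_T=h+1$, it can evaluate $f$ on $X_u$ and $X_v$. If $P_{uv}\neq\emptyset$, both targets have degree at most $2|P_{uv}|$. The normalized error is thus at most $\epsilon$. ∎

*Proof of part 2.* First suppose $L\ge h$. Use the graphs $\mathcal G_H$ of Theorem 1 with $\kappa=\lambda$, and the score from the case $j=0$, which uses no labels. Let $uv$ be an edge of $H$.

If $L=h$, the bridge prefixes range over $[q]$. Every child of either root then has a bridged descendant, at distance $h-1=L-1$. If $L>h$, every child of either root reaches the bridged leaf of its gadget in at most $h\le L-1$ steps: it descends $h-1$ levels and then corrects the first coordinate. The output is therefore $1$ on edges of $H$ and $0$ on non-edges. Lemma 2 applies with $K=q^\lambda$.

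Now suppose $L<h$. Put $q'=\lceil(1-2\epsilon)q\rceil\le q$ and $K=q'q^L$. We use different gadgets on the two sides of $H$.

- A left root has $q'$ children, each of which is the root of a complete $q$-ary tree of depth $L-1$. The last level is level $L$, and it has $q'q^{L-1}$ nodes.
- A right root has $q$ neighbors, all adjacent to the same $q$ nodes at level 2. Each level-2 node is the root of a complete $q$-ary tree of depth $L-1$. The last level is level $L+1$, and it has $q^L$ nodes.

Realize each edge of $H$ by one bridge between the last levels of its two gadgets. Give $q$ bridges to each last-level node on the left, and $q'$ to each on the right. All degrees are at most $2q\le\Delta$, and each gadget has at most $2q^h$ nodes.

A path from a left root $u$ to a right root $v$ takes at least $L$ steps before its first bridge and at least $L+1$ steps after its last. So $\mathrm{Dist}(u,v)=2L+2$ if $uv$ is an edge of $H$, and the distance is larger otherwise.

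Mark the nodes whose sphere label has sign $0$. Give score $1$ to the nodes within $L$ steps of a marked node, and score $0$ to the rest. If a node of $P_{uv}$ has score $1$, then some node is within distance $L+1$ of both targets. The output is therefore $0$ on non-edges of $H$.

For an edge $uv$ of $H$, the right endpoint of its bridge is at distance $L+1\le h$ from both targets, so it is marked. It is within $L$ steps of all $q$ neighbors of $v$, along paths in $B_h(v)$. The output is thus at least $q/(q+q')$. As $q$ grows, this tends to $1/(2-2\epsilon)$, which exceeds $2\epsilon$. Lemma 2 applies with $K=\Omega(\Delta^{L+1})$. ∎

With mean pooling, sphere labels have exponent $\min\{L,h+1\}$. The upper bound holds because they are a function of the labels with $D_T=h+1$, and the lower bound for $j=0$ uses no labels. For $1\le L<h$, restricting the pooling to the one-hop spheres therefore raises the exponent by one.

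The experiments of Fang et al. (2026) use $L=3$ and $h\in\{1,2\}$, so $\lambda=h+1$. With those parameters and a worst-case 1-WL-GNN, no sketch improves by more than a constant factor on storing all edges incident to the $h$-hop ball.

## Related Work

### Subgraph Encoding and Its Sketches

SEAL (Zhang and Chen 2018), distance encoding (Li et al. 2020) and the labeling trick (Zhang et al. 2021) established the use of pair-dependent labels. The parameter $D_T$, the observation that depth can replace it, and the bicentric spheres are due to Fang et al. (2026).

The closest algorithmic work is ELPH and BUDDY (Chamberlain et al. 2023). They use MinHash and HyperLogLog to estimate the label counts for $L=0$ and $D_T=h+1$, so the possibility of short sketches when $\kappa=0$ is theirs. Dong, Guo, and Chawla (2024) estimate related counts with random vectors. Theorem 1 covers every distance bound and depth, and it shows that the exponent $0$ extends no further. We know of no earlier determination of the sketch size as a function of $D_T$ or $L$.

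### Coordinated Sampling and Labeling Schemes

Sampling from graph neighborhoods by least rank goes back to Cohen (1997). It underlies all-distances sketches (Cohen 2015) and the embeddings of Kutzkov (2021). What Theorem 2 adds is the set $S_h(u)$, which recovers the whole labeled neighborhood of the sample. Part B of our upper bound uses a Bloom filter (Bloom 1970). Passing from randomized sketches to deterministic ones by repetition is standard (Harms 2020).

Counting lower bounds for labeling schemes are classical (Kannan, Naor, and Rudich 1992). Encoding information in the connections between trees or balls is also a known device for distance labels (Gavoille et al. 2004; Zhang, Yu, and Goel 2019). Esperet, Harms, and Kupavskii (2022) characterize the monotone graph classes with constant-size sketches for distance thresholds. Those works concern adjacency or distance between the two queried nodes. Our bounds concern averages over their enclosing subgraph, where the exponent depends on how far a connection can be detected.

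## Time Complexity of Exact Label Histograms

We finally consider exact computation, with no degree restriction. The *all-pairs histogram problem* asks, for every ordered pair $u\neq v$ and every label of Definition 1, for the number of nodes of $\mathcal V_{uv}$ with that label.

Let $\omega<2.372$ be the exponent of square matrix multiplication. Let $\omega(2,1,1)\ge3$ be the exponent of multiplying an $n^2\times n$ matrix by an $n\times n$ matrix. A 4-clique can be detected in time $n^{\omega(2,1,1)+o(1)}$ (Eisenbrand and Grandoni 2004). The *4-Clique Hypothesis* states that this exponent is optimal (Dalirrooyfard et al. 2024, Hypothesis 1.1).

**Theorem 4.** *Fix $h\ge1$ and $D_T\ge1$.*

1. *If $D_T\le h+2$, the all-pairs histogram problem can be solved in time $n^{\omega+o(1)}$.*
2. *If $D_T\ge h+3$, it can be solved in time $n^{\omega(2,1,1)+o(1)}$. Moreover, 4-clique detection on $n$ nodes reduces in time $O(n^2)$ to two instances on $O(n)$ nodes. The exponent is therefore optimal under the 4-Clique Hypothesis.*

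*Proof of part 1.* It suffices to treat $D_T=h+2$, since smaller bounds only merge labels. Let $x\in\mathcal V_{uv}$. If $\mathrm{Dist}(u,x)\le h+1$, then all nodes other than $x$ on a shortest path from $u$ to $x$ lie in $B_h(u)$. In that case $\mathrm{Dist}_{uv}(u,x)=\mathrm{Dist}(u,x)$. Otherwise both distances are at least $h+2$. The labels can thus be computed from distances in $\mathcal G$.

Let $M_a$ be the 0-1 matrix whose entry $(u,x)$ indicates that $\min\{\mathrm{Dist}(u,x),h+2\}=a$. These matrices are obtained with $O(h)$ Boolean matrix products. If $\min\{a,a'\}\le h$, the number of nodes with label $(a,a')$ is $(M_aM_{a'}^{\top})_{uv}$. No other labels occur. ∎

*Proof of part 2.* For the algorithm, let $R_t$ be the Boolean matrix with rows indexed by pairs $(u,v)$ and columns by nodes $x$, indicating that $x\in\mathcal V_{uv}$ and $\mathrm{Dist}_{uv}(u,x)\le t$. To obtain $R_{t+1}$, multiply $R_t$ by the adjacency matrix with ones added on the diagonal, and erase the entries with $x\notin\mathcal V_{uv}$. After $D_T$ such products, all labels and histograms can be read off in time $O(n^3)$.

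For the reduction, let $F$ be a 4-partite graph with parts $U,W,X,Y$. General 4-clique detection reduces to this case by taking four copies of the node set. Build $\mathcal G$ as follows.

- Keep $X$, $Y$ and the edges of $F$ between them.
- For each $v\in W$, add a new path of length $h-1$ from $v$ to a node $v'$, with $v'=v$ if $h=1$. Join $v'$ to the $F$-neighbors of $v$ in $X\cup Y$.
- For each $u\in U$, add a new path of length $h$ from $u$ to a node $u'$. Join $u'$ to the $F$-neighbors of $u$ in $Y$, and to the nodes of $X$ that are *not* $F$-neighbors of $u$.

Fix $u\in U$ and $v\in W$. The set $\mathcal V_{uv}$ consists of the two paths and the $F$-neighbors of $v$ in $X\cup Y$. These neighbors are exactly the nodes at distance $h$ from $v$.

Since $D_T\ge h+3$, a node $x\in X\cap\mathcal V_{uv}$ has label $(h+2,h)$ exactly when its distance from $u'$ in $\mathcal G_{uv}$ is $2$. This means that $x$ is not adjacent to $u'$ and shares a neighbor with $u'$ in $\mathcal G_{uv}$. Such a neighbor must lie in $Y$.

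In terms of $F$, a node $x\in X$ therefore has this label exactly when it is adjacent to $u$ and $v$, and some $y\in Y$ is adjacent to all of $u,v,x$. Let $\xi_{uv}$ be the number of these nodes $x$. Then $F$ has a 4-clique if and only if $\xi_{uv}>0$ for some edge $uv$ of $F$ between $U$ and $W$.

The histogram entry for $(h+2,h)$ equals $\xi_{uv}+\zeta_{uv}$, where $\zeta_{uv}$ counts the nodes of $Y$ with that label. Form a second instance by giving each node of $X$ a non-adjacent twin with the same neighbors. The original nodes keep their labels, and each twin has the label of its original. The entry becomes $2\xi_{uv}+\zeta_{uv}$. Subtracting the two entries gives $\xi_{uv}$ for every pair. ∎

## Conclusion

We determined the exponent of the maximum degree in the sketch size of mean-pooled encoders and of bicentric sphere encoders. The choice $D_T=h+1$ of Fang et al. (2026) is the largest that permits polylogarithmic sketches of label histograms. For exact histograms of all pairs, it can be raised by one within matrix multiplication time, and by no more under the 4-Clique Hypothesis.

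The sketch lower bounds concern the largest sketch in a worst-case graph and network, so they do not rule out smaller sketches for a particular trained model or dataset. We have not determined the optimal dependence on $\epsilon$. A gap of at most $O(\log\Delta)$ remains in Theorem 1 when $\kappa\le h$ and $\log n<\log^2\Delta$, and in Theorem 3 when $L=h$.
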